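# Generalized Additive Models with Unknown Link Function under Misspecification: Nonexistence of Regular Pseudo-True Values and a Sharp Smoothness Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

An additive model remains useful when it is only approximately true, because it then estimates the best additive approximation at the one-dimensional rate. We show that this protection is lost when the link function is also estimated. Consider any covariate distribution, and any regression function with values in a compact interval on which the variance function is positive. If a local maximizer of the population quasi-likelihood has a link with a continuous positive derivative, then it fits the regression function exactly. Hence a correct model has no spurious local maximum of this kind, and an incorrect model has no such local maximum at all.

We then determine when a fixed bound on Hölder norms of order $s>1$ restores the protection. Suppose that all slopes are bounded, and that the link and $k\ge3$ components have slopes bounded away from zero. Suppose also that the design density is Lipschitz and positive, the response is subexponential, and the regression function has more than one bounded derivative. The best approximation is unique and estimable at the rate $n^{-s/(2s+1)}$, uniformly over some fixed neighbourhood of the model, if and only if $s\ge k/(k-1)$. Below this threshold no estimator is uniformly consistent, however small the neighbourhood.

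*Key words and phrases:* Generalized additive model; Unknown link; Misspecification; Quasi-likelihood; Pseudo-true value; Dimensionality reduction principle.

## 1 Introduction

Additive and generalized additive models (Hastie and Tibshirani, 1990) are seldom believed to hold exactly, and their classical theory does not require them to. Stone (1985, 1986) showed that, for least squares and for concave exponential family likelihoods, a best additive approximation exists and, if smooth, can be estimated at the one-dimensional rate. This is his dimensionality reduction principle; see also Huang (1998). The best approximation plays the role of the pseudo-true value of White (1982).

To guard against a wrong link, one can estimate the link as well. Lin, Pan, Lv and Zhang (2018) studied the generalized additive model with unknown link function (GAMUL),

$$
\mu(\mathbf X)=E(Y|\mathbf X)=m\{g_1(X_1)+\cdots+g_d(X_d)\},\qquad \mathrm{Var}(Y|\mathbf X)=V(\mu),\tag{1.1}
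$$

and estimated the increasing link $m$ and the components $g_j$ by quasi-likelihood. Earlier estimators are due to Horowitz (2001) and Horowitz and Mammen (2007, 2011), and Yuan *et al.* (2024) consider a sparse version. In particular, Horowitz and Mammen (2007) obtained the optimal rate for $m$ and the $g_j$, assuming that the mean in (1.1) is correctly specified.

Related theory for composite functions includes Juditsky *et al.* (2009), Baraud and Birgé (2014) and Schmidt-Hieber (2020). The oracle inequalities of the last two papers allow misspecification. They bound the distance to $\mu$ by a multiple of the approximation error, and so do not give convergence to a best approximation. This leaves a basic question about a model introduced for the sake of robustness: what does the GAMUL estimate when it is slightly wrong?

Our first answer is that it has no regular target. Call a parameter regular if its link has a continuous positive derivative on the range of the index $T=\sum_j g_j$. This is the usual identification condition. Write $f=m(T)$. The quasi-score equations for the components say that $\dot m(T)(\mu-f)/V(f)$ has conditional mean zero given each $X_j$. Theorem 1 shows that at a local maximum with a continuously differentiable link,

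$$
\dot m(T)(\mu-f)=0\quad\text{almost surely.}\tag{1.2}
$$

This holds for every design, provided that $\mu$ stays in a compact interval on which $V$ is positive and Lipschitz. Under any misspecification, therefore, the quasi-likelihood has no regular local maximizer. Estimators with a vanishing penalty must then degenerate (Corollary 1).

The cause is a resonance. Add a small, rapid oscillation to each component, and an oscillation of the same frequency to the link. Each of these averages out separately. Together they produce an interaction $b_1(x_1)\cdots b_d(x_d)$ with arbitrary factors, and a nonzero residual cannot be orthogonal to all such products.

Our second answer is that a fixed smoothness bound removes the difficulty exactly when its order is high enough. We consider Hölder balls of order $s$ with bounded slopes, in which the link and $k\ge3$ components have slopes bounded away from zero. Under conditions (A1)–(A4) below, Theorem 3 shows that Stone's principle holds on a fixed neighbourhood of the model if $s\ge k/(k-1)$, and fails on every neighbourhood otherwise. The positive part extends the rate of Horowitz and Mammen (2007), for these classes, to misspecification that does not shrink with the sample size. Theorem 4 shows that a smooth solution of the quasi-score equations, with a residual of size $\rho$ in a fixed Lipschitz direction, remains the maximizer for Hölder bounds up to the exact order $\rho^{1-s}$.

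Several ideas have antecedents elsewhere. Passing information through the fine structure of a sum underlies the superposition theorem of Kolmogorov (1957), and gaining by quantization underlies the counterexample of Witsenhausen (1968). Our oscillations resemble the corrugations of Nash (1954), and the contrast between low and high Hölder exponents resembles that in Conti *et al.* (2012). Duchamp and Stuetzle (1996) showed that principal curves are saddle points of their criterion. The relation between curvature and unique projections goes back to Federer (1959), and the statistical cost of nonunique projections to Lee *et al.* (1998). To our knowledge, neither (1.2) nor the threshold $k/(k-1)$ has appeared before.

Section 2 defines the target and the estimator. Section 3 states the results, Section 4 gives an explicit example, and Section 5 discusses their limits. The proofs are in the Appendix.

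## 2 Estimation procedure

Let $(Y_i,\mathbf X_i)$, $i=1,\dots,n$, be independent copies of $(Y,\mathbf X)$, where $\mathbf X\in[-1,1]^d$ and $d\ge2$. Write $\mu(\mathbf x)=E(Y|\mathbf X=\mathbf x)$. Neither part of (1.1) is assumed to hold. The symbol $\|\cdot\|$ denotes the $L^2$ norm for Lebesgue measure.

### 2.1 The quasi-likelihood and its target

The working variance function $V$ is defined on an open interval $I$. For binary data, $I=(0,1)$ and $V(v)=v(1-v)$. Fix $v_0\in I$ and put

$$
q(y,v)=\int_{v_0}^v\frac{y-t}{V(t)}\,dt .
$$

A *parameter* $\theta=(m,g_1,\dots,g_d)$ consists of a nondecreasing $m:\mathbb R\to I$ and bounded measurable functions $g_j$. Its index is $T(\mathbf x)=\sum_jg_j(x_j)$ and its fit is $f_\theta=m(T)$. It is *regular* if $m\in C^1$ and $\dot m>0$ on $[\inf T,\sup T]$. The sample and population quasi-likelihoods are

$$
Q_n(\theta)=\frac1n\sum_{i=1}^nq\{Y_i,f_\theta(\mathbf X_i)\},\qquad Q(\theta)=E\,q\{\mu(\mathbf X),f_\theta(\mathbf X)\}.
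$$

A *pseudo-true value* is a maximizer of $Q$. The choice $V\equiv1$ gives least squares.

### 2.2 Estimation under a fixed smoothness bound

In this subsection $3\le k\le d$. Fix a compact interval $I_0\subset I$, a constant $\kappa>1$, and constants $0<\kappa_1<\kappa_2$ with $2d\kappa\kappa_1<|I_0|$. Put $J=[-d\kappa,d\kappa]$. For $s>1$, let $[g]_s$ be the Hölder seminorm of order $s-l$ of the $l$th derivative of $g$, where $l=\lceil s\rceil-1$.

For $L\ge1$, let $\Theta=\Theta(s,L)$ consist of the links $m:J\to I_0$ and components $g_j$ that satisfy the normalization

$$
\int_{-1}^1g_j(x)\,dx=0\quad(j\le d),\qquad \sum_{j\le k}\int_{-1}^1xg_j(x)\,dx=\frac{2k}3,\tag{2.1}
$$

the slope bounds

$$
|\dot g_j|\le\kappa\quad(j\le d),\qquad \dot g_j\ge1/\kappa\quad(j\le k),\qquad \kappa_1\le\dot m\le\kappa_2,\tag{2.2}
$$

and the smoothness bounds $[m]_s\le L$ and $[g_j]_s\le L$. The index then takes values in $J$. The last $d-k$ components need not be monotone. The set $\Theta$ is convex, and it is compact in $C^1$.

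The estimator $\hat\theta$ is any maximizer of $Q_n$ over $\Theta$. We measure the error of $\theta_1$ relative to $\theta_0$ by

$$
\Delta(\theta_1,\theta_0)=\|m_1(T_0)-m_0(T_0)\|+\sum_{j=1}^d\|g_{1,j}-g_{0,j}\|.
$$

The following form of identifiability is in the spirit of Theorem 3.2 of Horowitz and Mammen (2007). We need a constant that is free of $L$.

**Proposition 1** *There is a constant $C$, not depending on $s$ or $L$, such that $\Delta(\theta_1,\theta_0)\le C\|f_{\theta_1}-f_{\theta_0}\|$ for all $\theta_0,\theta_1\in\Theta$.*

## 3 Asymptotic properties

We use the following conditions, in which $M$ is a constant.

(A1) $V$ is positive and locally Lipschitz on $I$, $E|Y|<\infty$, and $\mu$ takes values in the compact interval $I_0\subset I$.

(A2) $\mathbf X$ has a density $p$ with $1/M\le p\le M$ and Lipschitz constant at most $M$.

(A3) $E(e^{|Y|/M}|\mathbf X)\le M$.

(A4) $\|\mu\|_{C^{s'}}\le M$ for a fixed $s'\in(1,s]$.

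The exponent in (A4) may be arbitrarily close to one, whatever the dimension. Our first result uses only (A1), so it allows discrete and arbitrarily dependent covariates.

**Theorem 1** *Assume (A1). Let $\theta$ be a parameter with $m\in C^1$ for which (1.2) fails. Then there are parameters $\theta_\nu$ with $Q(\theta_\nu)>Q(\theta)$ such that $g_{\nu,j}\to g_j$ uniformly and $m_\nu\to m$ in $C^1$ on compact sets. Moreover:*

*(i) If the $g_j$ are $C^1$, the components can be chosen to converge in $C^1$.*

*(ii) If $m$ and the $g_j$ are $C^2$, the links and components can be chosen to converge in $C^s$, on compact sets, for every $s<d/(d-1)$.*

If $\theta$ is regular, so is $\theta_\nu$ for large $\nu$. Thus every regular local maximizer, in any of these topologies, satisfies $f_\theta=\mu$ almost surely.

For a correct model this is favourable. Lin *et al.* (2018) assume, in their Condition (A5), that the population quasi-score has only one root. Theorem 1 shows that a regular root with the wrong fit, if there is one, is never a local maximum. For an incorrect model the consequence is the opposite.

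**Corollary 1** *Assume (A1), and suppose that no regular parameter has $f_\theta=\mu$ almost surely. Then there is no regular pseudo-true value.*

*Further, let $\tilde\theta_n$ be any estimator such that $Q_n(\tilde\theta_n)\ge Q_n(\theta)-o_p(1)$ for each fixed regular $\theta$ of class $C^\infty$. Fix $s>1$ and $K<\infty$. Let $\mathcal K$ be the set of parameters such that $\|g_j\|_{C^1}\le K$ for all $j$ and, on $[\inf T,\sup T]$, the link has $C^s$ norm at most $K$, slope at least $1/K$, and values in a given compact subinterval of $I$. Then $P(\tilde\theta_n\in\mathcal K)\to0$.*

The hypothesis on $\tilde\theta_n$ holds for penalized estimators with a nonnegative roughness penalty whose weight tends to zero. In contrast, Horowitz and Mammen (2007, Theorem 2.1) show that the roughness of such an estimator stays bounded when the model is correct.

One might hope to recover a target by allowing a link with jumps, as in isotonic regression. The next theorem shows that the same obstruction remains.

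**Theorem 2** *Assume (A1). Let $\mu$ be continuous, and let $\mathbf X$ have a continuous positive density. Suppose that $\theta$ maximizes $Q$ among all parameters with $C^1$ components and arbitrary nondecreasing links, and that $\dot g_1$ and $\dot g_2$ have no zeros. Then, for $dm$-almost every $u$, the function $\mu$ is constant on $\{\mathbf x\in(-1,1)^d:T(\mathbf x)=u\}$.*

So at almost every level where the link increases, and at each of its jumps, the model must describe a level surface of $\mu$ exactly.

We now turn to $\Theta(s,L)$. Let $\mathcal P(\rho)$ be the set of distributions that satisfy (A1)–(A4) and $\inf_{\theta\in\Theta}\|\mu-f_\theta\|\le\rho$. Let $\mathcal F^*(P)$ be the set of fits of the maximizers of $Q$ over $\Theta$.

**Theorem 3** *Fix $3\le k\le d$, $s>1$ and $L\ge1$.*

*(i) Let $s\ge k/(k-1)$. There are $\rho_0>0$ and $C<\infty$ such that, for every $P\in\mathcal P(\rho_0)$, $Q$ has a unique maximizer $\theta^*$ over $\Theta$, and*

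$$
P\{\Delta(\hat\theta,\theta^*)>t\,n^{-s/(2s+1)}\}\le C/t\qquad\text{for all }n\ge1,\ t\ge1 .
$$

*(ii) Let $s<k/(k-1)$, and let $M$ exceed a constant determined by $\Theta$ and $s'$. For every $\rho>0$ there is $c>0$ such that, for every $n$ and every estimator $\tilde f$,*

$$
\sup_{P\in\mathcal P(\rho)}P\Big\{\inf_{f\in\mathcal F^*(P)}\|\tilde f-f\|\ge c\Big\}\ge\frac13 .
$$

*Part (ii) remains true if the design is known to be uniform. When $I=(0,1)$, it remains true for binary responses.*

The rate in (i) is the optimal rate for a single univariate function of smoothness $s$ (Stone, 1982). The loss in (ii) is lenient, since the estimator may approach any one of the best approximations.

The last theorem quantifies how large $L$ may be. Let $\theta_0$ be of class $C^\infty$, satisfy (2.1), satisfy (2.2) with strict inequalities, and have $m_0(J)$ in the interior of $I_0$. Write $f_0=f_{\theta_0}$. Let $r\not\equiv0$ be a Lipschitz function such that

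$$
E\Big[\frac{r(\mathbf X)}{V(f_0)}\{v(T_0)+\dot m_0(T_0)h(\mathbf X)\}\Big]=0\tag{3.1}
$$

for all continuous $v$ and all continuous additive $h$. Thus $\theta_0$ solves the population quasi-score equations for $\mu=f_0+\rho r$, whatever the value of $\rho$.

**Theorem 4** *Assume (A1) and (A2). Let $3\le k\le d$, $s\ge k/(k-1)$ and $\mu=f_0+\rho r$, with $\theta_0$ and $r$ as above. There are positive constants $c,C,\rho_1,L_0$ such that the following hold for $0<\rho\le\rho_1$ and $L\ge L_0$.*

*(i) If $L\le c\rho^{1-s}$, then $\theta_0$ is the unique maximizer of $Q$ over $\Theta(s,L)$.*

*(ii) If $L\ge C\rho^{1-s}$, then every maximizer $\theta^*$ satisfies $c\rho\le\|f_{\theta^*}-f_0\|\le C\rho$.*

In (ii), the target moves by an amount comparable to the whole misspecification. This happens although $\theta_0$ solves the score equations and lies far inside the smoothness constraint.

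## 4 An example

Let $\mathbf X$ be uniform on $[-1,1]^d$. Let $m_0$ be affine, with slope in $(\kappa_1,\kappa_2)$ and with $m_0(J)$ in the interior of $I_0$. Take $g_{0,j}(x)=x$ for $j\le k$ and $g_{0,j}=0$ for $j>k$. For small $\rho>0$ put

$$
\mu(\mathbf x)=m_0(x_1+\cdots+x_k)+\rho\,r(\mathbf x),\qquad r(\mathbf x)=(x_1-x_2)(x_2-x_3)(x_3-x_1).\tag{4.1}
$$

The polynomial $r$ changes sign when two of $x_1,x_2,x_3$ are interchanged. It is therefore orthogonal to every function that is invariant under one such interchange. Applying this to $v(T_0)/V(f_0)$ and to each $h_j(x_j)/V(f_0)$ gives (3.1).

**Proposition 2** *In (4.1), if $\theta_0$ does not maximize $Q$ over $\Theta$, then $\mathcal F^*(P)$ has at least three elements.*

Take $k=d=3$. For $s<3/2$, Theorem 1(ii) implies that $\theta_0$ is not a maximizer for any small $\rho>0$ and any $L$. The best approximation to the cubic polynomial (4.1) then breaks its cyclic symmetry and is not unique. For $s=2$, Theorem 4 shows that the linear fit $f_0$ is the unique best approximation when $L\le c/\rho$, and that the symmetry breaks when $L\ge C/\rho$.

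## 5 Discussion

With the identity link, and a smooth best additive approximation, all sufficiently large smoothness bounds lead to the same target. With an unknown link and a misspecified model, the bound is part of the definition of the target. Weakening it as the sample grows leads to the degeneracy in Corollary 1. Fine structure in an estimated link may thus reflect an omitted interaction, and should be interpreted with care.

The results have three limits. First, Theorems 3 and 4 require three strictly monotone components and concern a neighbourhood of the model. We do not settle the cases $k\le2$, although Theorem 1 applies to them. Second, we study maximizers of the quasi-likelihood. We make no claim about the cost of computing $\hat\theta$, or about the limit of a local iteration for the score equations, which may settle at a root that is not a maximum. Third, we do not describe the limits of unrestricted maximizing sequences. Theorems 1 and 2 suggest that they have a staircase structure where the fit is inexact, but this remains open.

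## Appendix A: Notations

Let $\|w\|_{\rm Lip}$ be the supremum norm of $w$ plus its Lipschitz constant. Put $\lambda=L^{1/(s-1)}\ge1$ and $\lambda_l=2^l\lambda$. The positive constants $c,C$ may change from line to line. They do not depend on $L$, except in the proof of Theorem 3. We write $Q_\mu(f)$ for $Q$ when the dependence on $\mu$ matters; it is affine in $\mu$.

For two parameters $\theta_0,\theta_1$ put

$$
f_i=f_{\theta_i},\qquad v=m_1-m_0,\qquad h_j=g_{1,j}-g_{0,j},\qquad h=\sum_jh_j,\qquad \dot f=v(T_0)+\dot m_0(T_0)h .
$$

Let $A$ be a primitive of $1/V$, and let $D(a,b)=\int_a^b(t-a)V(t)^{-1}dt$. Then

$$
q(y,b)-q(y,a)=(y-a)\{A(b)-A(a)\}-D(a,b).\tag{A.1}
$$

On compact subintervals of $I$,

$$
c(b-a)^2\le D(a,b)\le C(b-a)^2,\qquad A(b)-A(a)=\frac{b-a}{V(a)}+O\{(b-a)^2\}.\tag{A.2}
$$

Since $Q_\mu(\mu)-Q_\mu(f)=E\,D(\mu,f)$, under (A2) every $f^*\in\mathcal F^*(P)$ satisfies

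$$
\|\mu-f^*\|\le C\inf_{\theta\in\Theta}\|\mu-f_\theta\|.\tag{A.3}
$$

For a function $F$ on an interval, $\|F\|_{BV}$ is its supremum norm plus its total variation. Integration by parts gives

$$
\Big|\int FG\Big|\le\|F\|_{BV}\,\sup_{a<b}\Big|\int_a^bG\Big|.\tag{A.4}
$$

## Appendix B: Proofs of Theorems

We prove the two propositions, then four lemmas, and then the theorems.

### Proof of Proposition 1

Let $\delta=\|f_1-f_0\|$. Extend $m_1$ to a bijection of $\mathbb R$ with slope at least $\kappa_1$, and put $\phi(u)=m_1^{-1}\{m_0(u)\}-u$. Then $e=h-\phi(T_0)$ satisfies $\|e\|\le\delta/\kappa_1$.

Use the coordinates $z_j=g_{0,j}(x_j)$ for $j=1,2$, and write $H_j(z_j)=h_j(x_j)$. These coordinates range over intervals with lengths in $[2/\kappa,2\kappa]$, and the Jacobians are bounded above and below. With the other variables fixed, the terms in $\phi$ and $H_2$ cancel in the identity

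$$
\begin{aligned}
&H_1(z_1+2t)-2H_1(z_1+t)+H_1(z_1)\\
&\qquad=e(z_1+2t,z_2)-e(z_1+t,z_2+t)-e(z_1+t,z_2)+e(z_1,z_2+t).
\end{aligned}
$$

Squaring and integrating for $0<t\le1/\kappa$ shows that the second $L^2$ modulus of smoothness satisfies $\omega_2(H_1,1/\kappa)\le C\delta$.

Whitney's inequality states that, on an interval of length $\ell$, the $L^2$ distance from $H$ to the affine functions is at most $C\omega_2(H,\ell)$. Also $\omega_2(H,Nt)\le N^2\omega_2(H,t)$ for integers $N$ (DeVore and Lorentz, 1993, Chapters 2 and 6). Since $h_1$ and $g_{0,1}$ are centred, there is a number $a$ with $\|h_1-ag_{0,1}\|\le C\delta$.

Write $\mathbf x'=(x_2,\dots,x_d)$, $T'=\sum_{j\ge2}g_{0,j}$, $\tilde h=\sum_{j\ge2}(h_j-ag_{0,j})$ and $\tilde\phi(u)=\phi(u)-au$. Let $R(\mathbf x')$ be the $L^2(dz_1)$ norm of $\tilde h(\mathbf x')-\tilde\phi\{z_1+T'(\mathbf x')\}$. Then $\|R\|\le C\delta$. If $|T'(\mathbf x')-T'(\mathbf y')|\le1/\kappa$, the two ranges of the argument of $\tilde\phi$ overlap in an interval of length at least $1/\kappa$. Hence

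$$
|\tilde h(\mathbf x')-\tilde h(\mathbf y')|\le C\{R(\mathbf x')+R(\mathbf y')\}.
$$

Partition $[-1,1]^{d-1}$ into a bounded number of equal cubes, so small that this applies to points in the same or adjacent cubes. On each cube $\tilde h$ is within $C\delta$ of its average in $L^2$, and adjacent averages differ by at most $C\delta$. As $\tilde h$ is centred, $\|\tilde h\|\le C\delta$. Therefore $\|h-aT_0\|\le C\delta$.

By (2.1), $h$ is orthogonal to $\sum_{j\le k}x_j$, while the inner product of $T_0$ with this function is a fixed positive number. Thus $|a|\le C\delta$ and $\|h\|\le C\delta$. Finally, the $h_j$ are mutually orthogonal, and $\|v(T_0)\|\le\delta+\kappa_2\|h\|$. ∎

### Proof of Proposition 2

If $g_1=g_2=g_3$, then $f=f_\theta$ is symmetric in $x_1,x_2,x_3$, so $E\{rA(f)\}=0$. The same holds for $f_0$. By (A.1), $Q(\theta)-Q(\theta_0)=-E\,D(f_0,f)\le0$. Hence no maximizer has $g_1=g_2=g_3$.

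Cyclic permutation of the first three components preserves both $\Theta$ and $Q$. It therefore turns one maximizer into three distinct maximizers. Their fits are distinct by Proposition 1. ∎

### Four lemmas

Let $\theta$ be any parameter. For polynomials $b_j$ with $|b_j|\le1$ on $[-1,1]$, numbers $\epsilon,\eta\in(0,1)$ and phases $\omega\in[0,2\pi)^d$, define $\theta^\omega$ by

$$
\begin{aligned}
g_j^\omega&=g_j-\epsilon\eta\,b_j\sin(g_j/\epsilon+\omega_j),\\
m^\omega(u)&=m\{u+\epsilon\eta\cos(u/\epsilon+\omega_1+\cdots+\omega_d)\}.
\end{aligned}\tag{B.1}
$$

The link $m^\omega$ is nondecreasing because $\eta<1$. For $\vartheta\in[0,2\pi)^d$ put

$$
W(\mathbf x,\vartheta)=-\eta\sum_jb_j(x_j)\sin\vartheta_j+\eta\cos\Big[\sum_j\{\vartheta_j-\eta b_j(x_j)\sin\vartheta_j\}\Big].
$$

The symbols $E_\omega$ and $E_\vartheta$ denote uniform averages.

**Lemma 1** *Assume (A1). Then*

$$
E_\omega Q(\theta^\omega)=E_\vartheta E\,q[\mu,m\{T+\epsilon W(\mathbf X,\vartheta)\}],
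$$

*and, uniformly in $\mathbf x$,*

$$
\overline W(\mathbf x):=E_\vartheta W(\mathbf x,\vartheta)=2^{-d}\eta^{d+1}\prod_jb_j(x_j)+O(\eta^{d+3}).\tag{B.2}
$$

*If $m\in C^1$, put $\xi=\dot m(T)(\mu-f_\theta)/V(f_\theta)$. Let $\varpi$ be the modulus of continuity of $\dot m$ on $[\inf T-d-1,\sup T+d+1]$. Then*

$$
E_\omega Q(\theta^\omega)-Q(\theta)\ge\epsilon E(\xi\overline W)-C\epsilon\eta\{\varpi(\epsilon\eta)+\epsilon\eta\},\tag{B.3}
$$

*where $C$ depends only on $\theta$, $d$, $V$ and $I_0$.*

*Proof.* Substitution gives $f_{\theta^\omega}(\mathbf x)=m\{T(\mathbf x)+\epsilon W(\mathbf x,\vartheta)\}$ with $\vartheta_j=g_j(x_j)/\epsilon+\omega_j$. For each fixed $\mathbf x$, this $\vartheta$ is uniform modulo $2\pi$ when $\omega$ is uniform. Fubini's theorem gives the first identity.

The sine terms in $W$ have mean zero. Also,

$$
\frac1{2\pi}\int_{-\pi}^{\pi}e^{\mathrm i(t-b\sin t)}dt=\frac b2+O(b^3),
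$$

and this integral is real. Independence of the $\vartheta_j$ now gives (B.2).

Since $|W|\le(d+1)\eta$, we have $m(T+\epsilon W)-m(T)=\epsilon\dot m(T)W+O\{\epsilon\eta\,\varpi(\epsilon\eta)\}$. Inserting this in (A.1) and (A.2) proves (B.3). ∎

**Lemma 2** *Let $K_l$, $l\ge1$, be kernels on a rectangle with sides at most $\delta$. Suppose that, as a function of either variable with the other fixed, $K_l$ has $BV$ norm at most $C\lambda_l$, and its integral over every subinterval is at most $C/\lambda_l$ in absolute value. Then every finite sum of the corresponding integral operators has $L^2$ operator norm at most $C'\delta^{1/2}$.*

*Proof.* By (A.4), the kernels of $K_l^*K_{l'}$ and $K_lK_{l'}^*$ are bounded by $C^22^{-|l-l'|}$. Their operator norms are thus at most $C^2\delta\,2^{-|l-l'|}$. The Cotlar–Stein lemma (Stein, 1993, Chapter VII, §2) states that if both norms are at most $\gamma(l-l')^2$, then every finite sum has norm at most $\sum_{i\in\mathbb Z}\gamma(i)$. ∎

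The next lemma is the main estimate. It bounds the curvature of the model by a quadratic in $L^2$ norms, although the link need not have two derivatives and $\dot v$ is not controlled by $\Delta$.

**Lemma 3** *Let $k\ge3$ and $s\ge k/(k-1)$. For all $\theta_0,\theta_1\in\Theta$ and all Lipschitz $w$,*

$$
\Big|\int w\,(f_1-f_0-\dot f)\,d\mathbf x\Big|\le C\lambda\|w\|_{\rm Lip}\,\Delta(\theta_1,\theta_0)^2 .
$$

*Proof. Step 1: reduction to three integrals.* Assume $\|w\|_{\rm Lip}=1$, and put $\alpha=1/(k-1)\le s-1$. By (2.2) and the interpolation inequality for Hölder norms, the first derivatives of all links and components in $\Theta$ have $\alpha$-Hölder seminorm at most $CL^{\alpha/(s-1)}=C\lambda^\alpha$.

Extend the links to $\mathbb R$ with constant derivative on each side of $J$, and mollify them. This preserves the bounds on their derivatives, and both sides of the asserted inequality converge as the mollification is removed. We may therefore assume that the links are smooth.

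With $\theta_t=(1-t)\theta_0+t\theta_1$, Taylor's formula gives

$$
f_1-f_0-\dot f=\int_0^1(1-t)\{2\dot v(T_t)h+\ddot m_t(T_t)h^2\}\,dt .
$$

Fix $t$ and $x_{k+1},\dots,x_d$. For $j\le k$ use the coordinate $z_j=g_{t,j}(x_j)-g_{t,j}(-1)$, which ranges over $[0,a_j]$ with $a_j\in[2/\kappa,2\kappa]$. Then $dx_j=\pi_j(z_j)dz_j$, where $1/\kappa\le\pi_j\le\kappa$ and $\pi_j$ has $\alpha$-Hölder seminorm at most $C\lambda^\alpha$. Extend $\pi_j$ continuously by constants. In these coordinates $\|w\|_{\rm Lip}\le C$.

The index $T_t$ equals $U=z_1+\cdots+z_k$ plus a constant, which we absorb into the arguments of $v$ and $m=m_t$. We also absorb the constant $\sum_{j>k}h_j(x_j)$ into $h_1$. It suffices to prove the following bounds on the box $\prod_j[0,a_j]$, for any labelling of its coordinates and all $H,\tilde H\in L^2$:

$$
\Big|\int w\,\dot v(U)H(z_1)\prod_{j\ge2}\pi_j(z_j)\,d\mathbf z\Big|\le C\lambda\|v(U)\|\,\|H\|,\tag{B.4}
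$$

$$
\Big|\int w\,\ddot m(U)H(z_1)\tilde H(z_2)\prod_{j\ge3}\pi_j(z_j)\,d\mathbf z\Big|\le C\lambda\|H\|\,\|\tilde H\|,\tag{B.5}
$$

$$
\Big|\int w\,\ddot m(U)H(z_1)^2\prod_{j\ge2}\pi_j(z_j)\,d\mathbf z\Big|\le C\lambda\|H\|^2.\tag{B.6}
$$

Indeed, expand $h$ and $h^2$, and absorb the missing Jacobian factors into $H$ and $\tilde H$. Integration over $x_{k+1},\dots,x_d$ and $t$ then gives the lemma, by the Cauchy–Schwarz inequality and $\|v(T_t)\|\le\|v(T_0)\|+\kappa_2\|h\|$.

*Step 2: splitting a product.* We use a decomposition of paraproduct type (Bony, 1981). Let $\chi$ be a smooth even probability density supported in $[-1,1]$. Let $S_l$ be convolution with $\chi_l=\lambda_l\chi(\lambda_l\,\cdot)$. For $l\ge0$ put $R_l\zeta=\zeta-S_l\zeta$ and $B_l=R_{l-1}-R_l$, with $R_{-1}\zeta=\zeta$.

Suppose that $|\zeta|\le C$ and that $\zeta$ has $\alpha$-Hölder seminorm at most $C\lambda^\alpha$. Then, for $l\ge0$ and $i=0,1,2$,

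$$
|R_l\zeta|\le C2^{-l\alpha},\qquad |(B_l\zeta)^{(i)}|\le C\lambda_l^i2^{-l\alpha},\qquad \Big|\int_a^bR_l\zeta\Big|\le\frac{C2^{-l\alpha}}{\lambda_l}.\tag{B.7}
$$

The first two bounds use $\int\chi=1$ and $\int\chi^{(i)}=0$ for $i\ge1$. For the third, evenness of $\chi$ gives

$$
\int_a^bR_l\zeta=\int\chi_l(t)\Big[\int_{b-t}^b\{\zeta-\zeta(b)\}-\int_{a-t}^a\{\zeta-\zeta(a)\}\Big]dt .
$$

For $k-1$ such functions, telescoping $\prod_iR_{l-1}\zeta_i-\prod_iR_l\zeta_i$ yields

$$
\begin{aligned}
\prod_i\zeta_i(y_i)&=\sum_{l\ge0}\sum_jP_{jl}(\mathbf y),\\
P_{jl}(\mathbf y)&=B_l\zeta_j(y_j)\prod_{i<j}R_l\zeta_i(y_i)\prod_{i>j}R_{l-1}\zeta_i(y_i).
\end{aligned}\tag{B.8}
$$

Because $(k-1)\alpha=1$, (B.7) gives $|P_{jl}|\le C2^{-l}$ and $|\partial_jP_{j0}|\le C\lambda$. For fixed $j$ and $l\ge1$ it also gives

$$
\partial_jP_{jl}=\lambda\prod_i\phi_{il}(y_i),\qquad |\phi_{il}|\le C,\qquad \Big|\int_a^b\phi_{il}\Big|\le\frac C{\lambda_l},\qquad |\dot\phi_{jl}|\le C\lambda_l.\tag{B.9}
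$$

Here $\phi_{jl}=2^{l\alpha}\lambda_l^{-1}(B_l\zeta_j)'$, and the other $\phi_{il}$ are $2^{l\alpha}$ times the corresponding factors of $P_{jl}$. The derivative bound in (B.9) is asserted only for $i=j$.

The series (B.8) converges uniformly. If one $\zeta_i$ has a bounded continuous derivative, the series differentiated in $y_i$ also converges uniformly, since $k-1\ge2$. It is therefore enough to bound finite sums over $l$ uniformly.

*Step 3: proof of (B.4).* Apply (B.8) to $\pi_2,\dots,\pi_k$, and consider one value of $j$, say $j=2$. Fix $z_4,\dots,z_k$ and absorb their sum into $v$. They can be integrated out at the end by the Cauchy–Schwarz inequality. Thus $U=z_1+z_2+z_3\in[0,a]$, where $a=a_1+a_2+a_3$.

The density of $U$ under Lebesgue measure is symmetric and unimodal, and equals $u^2/2$ for $u\le\min_ia_i$. Hence

$$
\int_0^a\min(u,a-u)^2v(u)^2du\le C\|v(U)\|^2.\tag{B.10}
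$$

Integrate $\int wP_{2l}\dot v(U)H$ by parts in $z_2$. The term containing $\partial_2w$ is at most $C2^{-l}\|v(U)\|\|H\|$. The boundary term at $z_2=0$ is at most $C2^{-l}$ times

$$
\begin{aligned}
\iint|v(z_1+z_3)H(z_1)|\,dz_1dz_3&\le\int_0^{a-a_2}u|v(u)|\Big(\frac1u\int_0^u|H|\Big)du\\
&\le C\|v(U)\|\|H\|,
\end{aligned}
$$

where $H$ is extended by zero. The last step uses Hardy's inequality and (B.10). The face $z_2=a_2$ is treated by the reflection $z_i\mapsto a_i-z_i$. These terms are summable in $l$, and the term containing $\partial_2P_{20}$ satisfies (B.4) directly.

It remains to bound $\lambda\sum_{l\ge1}\int w\,v(U)H(z_1)\prod_{i\ge2}\phi_{il}(z_i)$. By reflection, we need only treat the region $U\le a/2$. Divide it into the shells $\delta/2<U\le\delta$, with $\delta=a/2,a/4,\dots$. On such a shell $z_1,z_3\le\delta$.

For fixed $z_3$, substitute $z_2=u-z_1-z_3$ and consider the kernels

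$$
K_l(z_1,u)=w(\mathbf z)\,1\{0\le z_2\le a_2\}\,\phi_{2l}(z_2)\prod_{i\ge3}\phi_{il}(z_i).
$$

By (B.9) and (A.4), they satisfy Lemma 2 on $[0,\min(\delta,a_1)]\times(\delta/2,\delta]$. After integration over $z_3\le\delta$, the shell contributes at most

$$
C\lambda\delta^{3/2}\|H\|\Big(\int_{\delta/2}^\delta v^2\Big)^{1/2}\le C\lambda\delta^{1/2}\|H\|\|v(U)\|,
$$

by (B.10). Summing over the shells proves (B.4).

*Step 4: proof of (B.5) and (B.6).* Apply (B.8) to the $k-1$ functions $\dot m(u),\pi_3(z_3),\dots,\pi_k(z_k)$, and label the variable $u$ by $0$. Then

$$
\ddot m(U)\prod_{j\ge3}\pi_j(z_j)=\sum_{l,j}(\partial_0P_{jl})(U,z_3,\dots,z_k).
$$

For $j\ge3$, the chain rule gives

$$
(\partial_0P_{jl})(U,\cdot)=\frac{\partial}{\partial z_j}\{P_{jl}(U,\cdot)\}-(\partial_jP_{jl})(U,\cdot).
$$

Multiply the first term on the right by $w$ and integrate over $z_3,\dots,z_k$. By integration by parts the result is at most $C2^{-l}$, uniformly in $(z_1,z_2)$. The terms $\partial_jP_{j0}$, including $j=0$, are bounded by $C\lambda$. All these contributions satisfy (B.5) and (B.6).

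For each $j\in\{0,3,\dots,k\}$ we are left with $\pm\lambda\sum_{l\ge1}K_l$, where

$$
K_l(z_1,z_2)=\int w\,\phi_{0l}(U)\prod_{i\ge3}\phi_{il}(z_i)\,dz_3\cdots dz_k .
$$

Clearly $|K_l|\le C$. By (A.4), applied with $G=\phi_{0l}$, the integral of $K_l$ over any interval in $z_1$ or $z_2$ is at most $C/\lambda_l$.

Moreover, $K_l$ is $C\lambda_l$-Lipschitz. For $j=0$ this is immediate from (B.9). For $j\ge3$, take $U$ in place of $z_j$ as an integration variable. Then $(z_1,z_2)$ enters only through $w$, $\phi_{jl}$ and the limits of integration, and the claim follows. Lemma 2 now gives (B.5).

For (B.6), write $\pi_2=S_{l'}\pi_2+R_{l'}\pi_2$ with $l'=\lfloor l/2\rfloor$. Since $\|S_{l'}\pi_2\|_{BV}\le C\lambda_{l'}$ on $[0,a_2]$, (A.4) and (B.7) give

$$
\sup_{z_1}\Big|\int K_l(z_1,z_2)\pi_2(z_2)\,dz_2\Big|\le C(2^{-l/2}+2^{-l\alpha/2}).
$$

This is summable in $l$, which proves (B.6). ∎

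**Lemma 4** *Assume (A1) and (A2), and let $k\ge3$ and $s\ge k/(k-1)$. There are $c_0,c>0$ with the following property. Let $\theta_0\in\Theta$ and $w=p(\mu-f_0)/V(f_0)$. Suppose that $\int w\dot f\le0$ for every $\theta_1\in\Theta$, and that $\lambda\|\mu-f_0\|_{\rm Lip}\le c_0$. Then*

$$
Q(\theta_0)-Q(\theta_1)\ge c\|f_1-f_0\|^2\qquad\text{for all }\theta_1\in\Theta .
$$

*Proof.* By (A.1) and (A.2),

$$
Q(\theta_1)-Q(\theta_0)\le\int w(f_1-f_0)+\{C\|\mu-f_0\|_\infty-2c\}\|f_1-f_0\|^2 .
$$

Conditions (A1), (A2) and (2.2) give $\|w\|_{\rm Lip}\le C\|\mu-f_0\|_{\rm Lip}$. By the hypothesis, Lemma 3 and Proposition 1, the integral is at most $Cc_0\|f_1-f_0\|^2$. Take $c_0$ small. ∎

### Proof of Theorem 1

Since (1.2) fails, $\xi\,dP_{\mathbf X}$ is a nonzero finite signed measure on the cube. One of its moments is therefore nonzero. So there are signed monomials $b_j$ with $G=E\{\xi\prod_jb_j(X_j)\}>0$. By Lemma 1, for all small $\eta$ and all $\epsilon\in(0,1)$, some $\omega$ satisfies

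$$
Q(\theta^\omega)-Q(\theta)\ge2^{-d-1}G\,\epsilon\eta^{d+1}-C\epsilon\eta\{\varpi(\epsilon\eta)+\epsilon\eta\}.\tag{B.11}
$$

Let $\eta\to0$, and for each $\eta$ choose $\epsilon$ so small that the right side is positive. By (B.1), $|g_j^\omega-g_j|\le\epsilon\eta$, and $m^\omega\to m$ in $C^1$ on compact sets. If $g_j\in C^1$, then $\|g_j^\omega-g_j\|_{C^1}\le C\eta$. This proves the main assertion and (i).

For (ii), we have $\varpi(t)\le Ct$. Take $\eta=K\epsilon^{1/(d-1)}$ with a large constant $K$, and let $\epsilon\to0$. The right side of (B.11) is at least $\epsilon^2\eta^2(2^{-d-1}GK^{d-1}-C)>0$.

On compact sets, the differences $g_j^\omega-g_j$ and $m^\omega-m$ have $C^1$ norm $O(\eta)$ and $C^2$ norm $O(1+\eta/\epsilon)=O(\eta/\epsilon)$. By interpolation their $C^s$ norms are $O(\eta\epsilon^{1-s})$ for $1\le s\le2$. This tends to zero when $s<d/(d-1)$. ∎

### Proof of Corollary 1

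The first assertion is immediate from Theorem 1.

Take any sequence in $\mathcal K$, and extend each link affinely beyond the range of its index. By the Arzelà–Ascoli theorem, along a subsequence the components converge uniformly and the links converge in $C^1$ on compact sets. The limiting link has slope at least $1/K$. It can be modified away from the range of the limiting index so as to take values in $I$.

Hence the uniform closure $\mathcal F$ of $\{f_\theta:\theta\in\mathcal K\}$ is compact, and it consists of fits of regular parameters with continuous components. Apply the construction in Theorem 1 at a maximizer of $Q$ over $\mathcal F$, and smooth the result. This gives a regular $\theta'$ of class $C^\infty$ with $Q(\theta')>\max_{\mathcal F}Q$.

On compact subintervals of $I$ we have $|q(y,a)-q(y,b)|\le C(1+|y|)|a-b|$. So $Q_n\to Q$ in probability, uniformly on $\mathcal F\cup\{f_{\theta'}\}$. Since $Q_n(\tilde\theta_n)\ge Q_n(\theta')-o_p(1)$, we obtain $P(\tilde\theta_n\in\mathcal K)\to0$. ∎

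### Proof of Theorem 2

Let $\sigma_u$ be the measure $dx_2\cdots dx_d/|\dot g_1(x_1)|$ on the surface $\{T=u,\ |x_1|<1\}$. For continuous $F$ and $W$,

$$
\frac1\epsilon\int F\,[1\{T+\epsilon W>u\}-1\{T>u\}]\,d\mathbf x\longrightarrow\int FW\,d\sigma_u\qquad(\epsilon\downarrow0).\tag{B.12}
$$

To see this, integrate first in the variable $g_1(x_1)$. The inner quotient is bounded by $C\|F\|_\infty\|W\|_\infty$. It converges to the required value unless $u-\sum_{j\ge2}g_j(x_j)=g_1(\pm1)$. That exceptional set is null because $g_2$ is strictly monotone. The same argument applies with $\ge$ in place of $>$.

Fix $R>\|T\|_\infty+d+1$. For $|t|\le R$,

$$
q\{\mu,m(t)\}=q\{\mu,m(-R)\}+\int_{m(-R)}^{m(R)}\frac{\mu-y}{V(y)}\,1\{m(t)>y\}\,dy .
$$

The indicator equals $1\{t>u(y)\}$ or $1\{t\ge u(y)\}$, where $u(y)=\inf\{t\in[-R,R]:m(t)>y\}$. By Lemma 1, (B.12) and dominated convergence,

$$
\frac{E_\omega Q(\theta^\omega)-Q(\theta)}\epsilon\longrightarrow\int\overline W\,d\Gamma,\qquad \Gamma(d\mathbf x)=\int\frac{\mu(\mathbf x)-y}{V(y)}\,p(\mathbf x)\,\sigma_{u(y)}(d\mathbf x)\,dy .
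$$

The limit is nonpositive because $\theta$ is a maximizer. Divide by $\eta^{d+1}$, let $\eta\to0$, and use (B.2) with signed monomials. All moments of $\Gamma$ vanish, so $\Gamma=0$.

Let $\tau$ be the image of $dy/V(y)$ under $y\mapsto u(y)$. On $(-R,R)$ it has the same null sets as $dm$. Let $\bar m(u)$ be the conditional mean of $y$ given $u(y)=u$ under $dy/V(y)$. Then

$$
\Gamma(d\mathbf x)=[\mu(\mathbf x)-\bar m\{T(\mathbf x)\}]\,p(\mathbf x)\int\sigma_u(d\mathbf x)\,\tau(du).
$$

Hence, for $\tau$-almost every $u$, we have $\mu=\bar m(u)$ at $\sigma_u$-almost every point. The support of $\sigma_u$ contains $\{T=u\}\cap(-1,1)^d$, and $\mu$ is continuous. The theorem follows. ∎

### Proof of Theorem 3

*Proof of (i).* A maximizer $\theta^*$ exists by compactness. Write $f^*=f_{\theta^*}$. Since $\Theta$ is convex, differentiation along segments shows that $\theta^*$ satisfies the first-order inequality in Lemma 4.

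By (A.3), $\|\mu-f^*\|\le C\rho_0$. The functions $\mu-f^*$ are bounded in $C^{s'}$, and so lie in a fixed compact subset of $C^1$. On such a set, convergence to zero in $L^2$ implies convergence to zero in $C^1$. Thus $\lambda\|\mu-f^*\|_{\rm Lip}\le c_0$ throughout $\mathcal P(\rho_0)$ when $\rho_0$ is small. Lemma 4 gives

$$
Q(\theta^*)-Q(\theta)\ge c\|f_\theta-f^*\|^2\qquad(\theta\in\Theta).\tag{B.13}
$$

Together with Proposition 1, this proves uniqueness.

For the rate we use Lemma 3.4.3 of van der Vaart and Wellner (1996). Define the Bernstein norm by $\|F\|_B^2=2E(e^{|F|}-1-|F|)$. The lemma states that, for a class with $\|F\|_B\le\delta$, the expected supremum of the empirical process is at most $C\mathcal J\{1+\mathcal J/(\delta^2\sqrt n)\}$. Here $\mathcal J=\int_0^\delta\{1+\log N_{[\,]}(\epsilon)\}^{1/2}d\epsilon$, with brackets measured in the same norm.

Apply it to $F_\theta=c_1\{q(Y,f_\theta)-q(Y,f^*)\}$, where $c_1$ is a small constant. We have $|F_\theta-F_{\theta'}|\le Cc_1(1+|Y|)|f_\theta-f_{\theta'}|$. By (A3) and $2(e^{|x|}-1-|x|)\le x^2e^{|x|}$, it follows that $\|F_\theta\|_B\le C\|f_\theta-f^*\|$. In the same way, a uniform $\epsilon$-net of the fits gives brackets of size $C\epsilon$.

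Univariate Hölder balls have uniform entropy at most $C\epsilon^{-1/s}$ (van der Vaart and Wellner, 1996, Theorem 2.7.1). The same holds for the fits, because the links are Lipschitz. Hence $\mathcal J\le C\delta^{1-1/(2s)}$ for bounded $\delta$, and only bounded $\delta$ are needed. For $\delta\ge\delta_n=n^{-s/(2s+1)}$ we obtain

$$
E\sup_{\|f_\theta-f^*\|\le\delta}|(Q_n-Q)(\theta)-(Q_n-Q)(\theta^*)|\le Cn^{-1/2}\delta^{1-1/(2s)}\le C\delta\delta_n .
$$

If $\delta/2<\|f_{\hat\theta}-f^*\|\le\delta$, then by (B.13) this supremum is at least $c\delta^2/4$. Markov's inequality bounds the probability of that event by $C\delta_n/\delta$. Sum over $\delta=2^it\delta_n$, $i\ge1$, and apply Proposition 1.

*Proof of (ii).* We first note how to restore (2.1) after a perturbation. Replace $g_j$ by $(g_j-\beta_j)/\gamma$ and $m(u)$ by $m(\gamma u+\sum_j\beta_j)$, with the constants chosen so that (2.1) holds. The fit is unchanged. If the components are uniformly within a small $\delta$ of normalized ones, then $\beta_j=O(\delta)$ and $\gamma=1+O(\delta)$.

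Consider (4.1) with a small coefficient $\rho'>0$ in place of $\rho$. Extend $m_0$ to a smooth nondecreasing map from $\mathbb R$ to $I$ that is affine near $J$. Apply Theorem 1(ii) in dimension $k$, keeping the other components equal to zero. This gives parameters that have larger quasi-likelihood than $\theta_0$ and converge to $\theta_0$ in $C^s$. The parameter $\theta_0$ satisfies all the inequality constraints of $\Theta$ strictly. So these parameters, once normalized, eventually belong to $\Theta$. By Proposition 2, $Q_\mu$ has two distinct maximizing fits $f_1$ and $f_2$.

Put $t=1/(3n)$ and $\mu_i=(1-t)\mu+tf_i$ for $i=1,2$. Then

$$
Q_{\mu_i}=(1-t)Q_\mu+tQ_{f_i}.
$$

The fit $f_i$ maximizes the first term and is the only maximizer of the second. It is therefore the only maximizing fit for $\mu_i$.

Let $P_i$ have uniform design and regression function $\mu_i$, with $Y$ supported on two fixed points whose convex hull contains $I_0$. When $I=(0,1)$, take these points to be $0$ and $1$. Conditions (A1)–(A4) hold for large $M$. By (A.3), $\|\mu_i-f_i\|\le\|\mu-f_i\|\le C\rho'$. Hence $P_i\in\mathcal P(\rho)$ if $\rho'$ is small enough.

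The law of an observation is affine in the regression function, so the total variation distance between $P_1^n$ and $P_2^n$ is at most $nt=1/3$. Let $c=\|f_1-f_2\|/2$, which does not depend on $n$. The events $\{\|\tilde f-f_i\|<c\}$, $i=1,2$, are disjoint. Consequently

$$
P_1^n(\|\tilde f-f_1\|\ge c)+P_2^n(\|\tilde f-f_2\|\ge c)\ge\frac23 .\qquad∎
$$

### Proof of Theorem 4

Choose $L_0$ so that $\theta_0\in\Theta(s,L_0)$. By (3.1), the first-order inequality in Lemma 4 holds with equality. Its other hypothesis is $L^{1/(s-1)}\rho\|r\|_{\rm Lip}\le c_0$. Lemma 4 and Proposition 1 therefore give (i).

For (ii), extend $m_0$ to a smooth nondecreasing map from $\mathbb R$ to $I$, and apply Lemma 1 at $\theta_0$. Here $\xi=\rho\,\dot m_0(T_0)r/V(f_0)$. As in the proof of Theorem 1, we can fix the $b_j$ and an arbitrarily small $\eta$, independently of $\rho$, so that

$$
E_\omega Q(\theta_0^\omega)-Q(\theta_0)\ge c_2\rho\epsilon-C_2\epsilon^2 .
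$$

Take $\epsilon=c_2\rho/(2C_2)$. Some $\omega$ then gives a gain of at least $c\rho^2$.

By (B.1), $\theta_0^\omega$ is within $O(\eta)$ of $\theta_0$ in $C^1$, and its derivatives of each order $i\ge1$ are $O(\epsilon^{1-i})$. Its Hölder seminorms of order $s$ are thus $O(\epsilon^{1-s})$. Normalize it as in the proof of Theorem 3(ii). For small $\eta$ and $\rho$, the result belongs to $\Theta(s,L)$ whenever $L\ge C\rho^{1-s}$.

Every maximizer $\theta^*$ therefore satisfies, by (A.1) and (A.2),

$$
c\rho^2\le Q(\theta^*)-Q(\theta_0)\le C\rho\|f_{\theta^*}-f_0\|-c\|f_{\theta^*}-f_0\|^2 .
$$

Both bounds in (ii) follow. ∎
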